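# Approximating Convex Sets on Hadamard Manifolds with Self-Concordant Barriers of Parameter Õ(1/ε)

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every bounded convex domain in Euclidean space has a self-concordant barrier, and this makes interior point methods applicable in principle to all convex programs. This paper gives a counterpart for Hadamard manifolds. Every compact convex set is shown to lie within distance $\varepsilon$ of a convex domain that has a self-concordant barrier of parameter $O(\varepsilon^{-1}\ln^4(1/\varepsilon))$. No regularity is assumed, and the constant depends only on the manifold and on a ball containing the set. If the dimension is at least three and the curvature is not constant, the exponent of $1/\varepsilon$ cannot be lowered. This remains true when bounded auxiliary variables are allowed and self-concordance is required only along geodesics. If the metric is also real analytic, some sets need a parameter of order at least $1/(\varepsilon\ln(1/\varepsilon))$. As an illustration, such a set is obtained from a convex function on the hyperboloid model and is realized among the $2\times2$ positive definite matrices.

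**Keywords:** Self-concordant barrier; interior point method; Hadamard manifold; convex approximation; hyperboloid model.

## 1. INTRODUCTION

Geodesically convex problems on manifolds of nonpositive curvature arise in the computation of means, medians and enclosing balls, and in operator and tensor scaling, see Hirai et al. [2023].

In Euclidean space, a general approach to convex problems is to follow the central path of a self-concordant barrier. The standard bound on the number of Newton steps is proportional to the square root of the barrier parameter. Nesterov and Nemirovskii [1994] proved that every bounded convex domain in $\mathbb R^n$ has a barrier of parameter $O(n)$. For sharper forms, see Bubeck and Eldan [2019] and Lee and Yue [2021].

Jiang et al. [2007] studied self-concordance along the geodesics of a Riemannian manifold. Ji et al. [2008] gave a conjugate gradient method for such functions and showed that they include the Karcher mean cost on the hyperboloid model. Hirai et al. [2023] imposed a stronger condition on the whole third covariant derivative, obtained a path-following method, and asked whether every convex domain has a barrier. Criscitiello et al. [2026] proved that the parameters of hyperbolic balls and triangles must grow with the diameter. The barriers in these works come from special functions, mainly the squared distance. For general convex sets, Lytchak and Petrunin [2022] showed that curvature strongly restricts the geodesics that can lie in the boundary.

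This paper asks at what cost an arbitrary convex problem can be brought into the self-concordant framework. Since problems are solved to a finite accuracy, the feasible set is allowed to move by $\varepsilon$. We construct, for every compact convex set in a Hadamard manifold, an approximation with a barrier of parameter $O(\varepsilon^{-1}\ln^4(1/\varepsilon))$, uniformly over the sets in a fixed ball. The barrier satisfies the stronger condition of Hirai et al. [2023]. The main step is a smoothing of Lipschitz convex functions that preserves convexity and controls the relative change of the Hessian.

We then prove that the exponent one is optimal on every Hadamard manifold of dimension at least three and nonconstant curvature. For real analytic metrics the two bounds differ only by logarithmic factors, and a typical convex body, in the sense of Baire category, attains the exponent along a sequence of accuracies. These results apply to positive definite matrices of size at least two, and to epigraphs of functions on the hyperboloid model.

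Section 2 fixes the definitions. The barrier is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 contains the example.

## 2. SELF-CONCORDANT BARRIERS ON HADAMARD MANIFOLDS

### 2.1 Notation for Hadamard manifolds

Throughout, $M$ is a smooth $n$-dimensional Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature. The norm of a tangent vector is $|u|$, the distance is $d$, and the Hausdorff distance is $d_H$. The map $\mathrm{Exp}_x$ is a diffeomorphism with inverse $\mathrm{Log}_x$. The sign of the curvature tensor is such that Jacobi fields satisfy $\ddot V+R(V,\dot\gamma)\dot\gamma=0$. We write $\nabla^3f(u,v,w)=(\nabla_u\mathrm{Hess}f)(v,w)$.

We use two standard facts. For $o\in M$, the function $q=\frac12d(o,\cdot)^2$ is smooth and $\mathrm{Hess}\,q(u,u)\ge|u|^2$. The distance to a closed convex set is convex and 1-Lipschitz, see Bridson and Haefliger [1999].

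A *convex domain* is a nonempty bounded open convex set. A *convex body* is a compact convex set with interior points. If $N$ is a convex domain and $d_H(N,K)\le\varepsilon$, then

$$\{x: d(x,M\setminus K)>\varepsilon\}\subset N. \tag{1}$$

Indeed, if such an $x$ were not in $N$, there would be points outside $\overline N$ arbitrarily close to $x$. Moving one of them a distance $\varepsilon$ directly away from $\overline N$ would give a point of $K$ farther than $\varepsilon$ from $N$.

### 2.2 Self-Concordant Barriers

*Definition 1.* Let $F$ be a $C^3$ function on a convex domain $N$ that has positive definite Hessian and tends to infinity at $\partial N$. Put $|u|_F^2=\mathrm{Hess}F(u,u)$. For $\nu\ge1$, $F$ is a *$\nu$-barrier* if

$$|\nabla^3F(u,v,w)|\le2|u|_F|v|_F|w|_F,\qquad dF(u)^2\le\nu|u|_F^2 \tag{2}$$

for all tangent vectors. It is a *geodesic $\nu$-barrier* if the first inequality is required only for $u=v=w$.

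A geodesic $\nu$-barrier has the following properties at each $x\in N$.

**(B1)** If $|u|_F\le\frac12$, then $\mathrm{Exp}_xu\in N$ and $F(\mathrm{Exp}_xu)\le F(x)+dF(u)+1$.

**(B2)** If $\mathrm{Exp}_xtu\in N$ for $0\le t<T$, then $dF(u)\le\nu/T$.

Property (B1) follows from (10) and (13) in Ji et al. [2008]. For (B2), put $g(t)=F(\mathrm{Exp}_xtu)$, assume $g'(0)>0$, and integrate $(-1/g')'\ge1/\nu$.

*Definition 2.* Let $K$ be a nonempty compact convex set.

1. $\nu_\varepsilon(K)$ is the infimum of all $\nu$ such that some convex domain $N$ with $d_H(N,K)\le\varepsilon$ has a $\nu$-barrier.
2. $\nu^*_\varepsilon(K)$ is the corresponding infimum when $N$ need only be the projection of a convex domain in $M\times M'$ that has a geodesic $\nu$-barrier. Here $M'$ is any Hadamard manifold, for instance a point or a Euclidean space of any dimension.

Clearly $\nu^*_\varepsilon\le\nu_\varepsilon$. We bound $\nu_\varepsilon$ from above and $\nu^*_\varepsilon$ from below. The auxiliary variables are removed by partial minimization, as in Euclidean space.

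*Lemma 1.* Let $\tilde F$ be a geodesic $\nu$-barrier on a convex domain in $M\times M'$ with projection $N\subset M$. Then $F(x)=\min_{x'}\tilde F(x,x')$ is $C^2$, has positive definite Hessian, tends to infinity at $\partial N$, and satisfies (B1) and (B2).

*Proof.* The sublevel sets of $\tilde F$ are compact, so the minimum is attained and the sublevel sets of $F$ are compact. The minimizer is unique, and it is $C^2$ in $x$ by the implicit function theorem. At the minimizer, $dF(u)=d\tilde F(u,u')$ for all $u'$, and $|u|_F=\min_{u'}|(u,u')|_{\tilde F}$. Choosing the minimizing $u'$ transfers (B1) and the second inequality in (2) to $F$. The latter implies (B2). ∎

## 3. CONSTRUCTION OF THE BARRIER

Fix an open ball $\Omega$ with center $o$. In this section the positive constants $c,C$, the constants implied by $O(\cdot)$, and the meaning of "small" depend only on $M$ and $\Omega$.

*Assumption 1.* On the 1-neighborhood of $\Omega$, the function $f$ is smooth and convex, and $|df|\le2$.

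We average $f$ through the exponential map, as in Greene and Wu [1973], but over an ellipsoid adapted to $f$ at each point. The ellipsoid minimizes the average minus a multiple of its logarithmic volume. Objectives of this form are used in variational inference, see Challis and Barber [2013].

First we record how the exponential map depends on its base point. Let $\xi,v,\zeta\in T_xM$, let $P_t$ be parallel transport along $\gamma(t)=\mathrm{Exp}_xtv$, and put $y(t)=\mathrm{Exp}_{\gamma(t)}P_t(\xi+t\zeta)$. With $L$ the differential of $\mathrm{Exp}_x$ at $\xi$, write

$$\dot y(0)=L(Jv+\zeta),\qquad \nabla_t\dot y(0)=L\,G(v,\zeta). \tag{3}$$

The linear map $J$ and the quadratic map $G$ depend smoothly on $(x,\xi)$. In normal coordinates at $x$ the Christoffel symbols vanish at the origin, so

$$\mathrm{Exp}_{\gamma(1)}P_1\xi=v+\xi+O\big((|v|+|\xi|)^3\big).$$

For $x\in\Omega$ and $|\xi|\le1$ this has three consequences.

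**(G1)** $J=I+O(|\xi|^2)$.

**(G2)** $G$ vanishes at $\xi=0$. Hence $G(v,\zeta)=T_v\xi+G_1$, where the linear map $T_v$ is smooth in $x$ and quadratic in $v$. The remainder $G_1$ is a sum of three tensors, smooth in $(x,\xi)$, evaluated at $(\xi,\xi,v,v)$, $(\xi,v,\zeta)$ and $(\xi,\zeta,\zeta)$.

**(G3)** If $x$ moves with velocity $u$ while $y=\mathrm{Exp}_x\xi$ stays fixed, then the covariant derivatives satisfy $\xi'=-Ju$, $J'=O(|\xi||u|)$ and $L^{-1}L'=O(|\xi||u|)$.

On $T_xM$ define

$$h(\xi)=f(\mathrm{Exp}_x\xi)+|\xi|^2,\qquad H_\xi(u,u)=\mathrm{Hess}f(Lu,Lu)\ge0 .$$

By (3) with $v=0$, the ordinary Hessian of $h$ is $D^2h=H_\xi+2I+O(|\xi|)$. Fix $r_0\in(0,1)$, depending only on $M$ and $\Omega$, such that

$$H_\xi+I\le D^2h(\xi)\le H_\xi+3I\qquad(|\xi|\le r_0). \tag{4}$$

**Construction 1: Adaptive Smoothing**

**step 1:** Given a small $\tau>0$, set $k=\lceil\ln(1/\tau)\rceil$ and $\sigma=\sqrt{k\tau}$. Let $Z$ be a random vector in the unit ball of $T_xM$ with density $c_k\omega^k$, where $\omega(z)=1-|z|^2$.

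**step 2:** For an invertible linear map $B$ of $T_xM$ with operator norm at most $r_0$, set

$$\Phi(x,B)=\mathbb E\,h(BZ)-\tau\ln|\det B|. \tag{5}$$

**step 3:** Set $\varphi(x)=\min_B\Phi(x,B)$.

The density is radial, so $\Phi$ depends on $B$ only through $BB^T$. It therefore suffices to minimize over symmetric positive definite $B$. Note that $c_k\le Ck^{n/2}$. For smooth $\chi$, integration by parts gives

$$\mathbb E[Z\chi(Z)]=\frac{\mathbb E[\omega\nabla\chi(Z)]}{2k+2},\qquad \mathbb E[ZZ^T]=\frac I{2k+2+n},\qquad \mathbb E\frac{|Z|^2}\omega=\frac n{2k}. \tag{6}$$

The properties of $\varphi$ are established in Lemmas 2, 3 and 4, and they lead to Theorems 1 and 2.

*Lemma 2.* The positive definite minimizer $B=B(x)$ is unique and smooth on $\Omega$, and $f\le\varphi\le f+Ck\tau$. With $\xi=BZ$, every linear map $T$ satisfies

$$\mathbb E[Dh(\xi)T\xi]=\tau\,\mathrm{tr}\,T, \tag{7}$$

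and

$$\mathbb E[\omega D^2h(\xi)]=(2k+2)\tau B^{-2},\qquad c\tau I\le B\le C\sigma I. \tag{8}$$

Put $\|u\|=|B^{-1}u|$. Every continuous $T_xM$-valued function $Y$ on the support of $\xi$ satisfies

$$\mathbb E H_\xi(Y,Y)\le Ck\tau\sup\|Y\|^2, \tag{9}$$

$$\mathbb E[\omega^{-1}H_\xi(Y,Y)]\le C\,\mathbb EH_\xi(Y,Y)+\tau\sup|Y|^2. \tag{10}$$

*Proof.* On positive definite maps, $\Phi(x,\cdot)$ has positive definite Hessian and tends to infinity as $\det B\to0$. So it has a unique minimizer. By (4), (6) and Jensen's inequality,

$$f(x)+\frac{\mathrm{tr}B^2}{2(2k+2+n)}\le\Phi(x,B)\le\Phi(x,\tau I)\le f(x)+Ck\tau .$$

For small $\tau$ the norm constraint is therefore inactive, and $B(x)$ is smooth by the implicit function theorem.

Differentiating $\Phi(x,(I+tT)B)$ at $t=0$ gives (7). Combining (7) with (6) gives the identity in (8). Since $D^2h\ge I$ and $\mathbb E\omega\ge\frac12$, that identity implies $B\le C\sigma I$. Next let $T$ be the orthogonal projection onto an eigenvector of $B$ with eigenvalue $\beta$. Then $|T\xi|\le\beta$ and $|Dh|\le C$, so (7) gives $\tau\le C\beta$.

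For any $\chi\ge0$, splitting the unit ball at $\omega=e^{-10}$ yields

$$\mathbb E[\omega^{-1}\chi]\le e^{20}\,\mathbb E[\omega\chi]+\tau^9\int_{|z|\le1}\chi\,dz, \tag{11}$$

because $c_ke^{-10(k-1)}\le\tau^9$ for small $\tau$. The divergence theorem, applied to the gradient of $z\mapsto h(Bz)$, and (4) give

$$\int_{|z|\le1}\mathrm{tr}(BH_{Bz}B)\,dz\le C.$$

Taking $\chi=\mathrm{tr}(BH_\xi B)$ in (11) and using (8), we get $\mathbb E\,\mathrm{tr}(BH_\xi B)\le Ck\tau$. This proves (9). Since $B\ge c\tau I$, we also have $\int\mathrm{tr}H_{Bz}\,dz\le C\tau^{-2}$. Thus (11) with $\chi=H_\xi(Y,Y)$ proves (10). ∎

From now on $\xi=B(x)Z$. By (8) and (G1),

$$|u|\le C\sigma\|u\|,\qquad \|u\|\le\frac C\tau|u|,\qquad \|(J-I)u\|\le Ck|u|,\qquad \|Ju\|\le2\|u\|. \tag{12}$$

For a linear map $S$, let $\|S\|$ be the Frobenius norm of $B^{-1}SB$. Put

$$\Sigma=B^2,\qquad S_v=\tfrac12(\nabla_v\Sigma)\Sigma^{-1}.$$

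The map $B^{-1}S_vB$ is symmetric, so $\mathrm{tr}\,S_v^2=\|S_v\|^2$.

*Lemma 3.* For $v\in T_xM$ and a linear map $S$, put $\zeta=S\xi$ and $Y=Jv+\zeta$, and define

$$\Delta=2|\zeta|^2-2\langle\xi,T_v\xi\rangle+df(LG_1),$$

$$Q_x(v,S)=\mathbb EH_\xi(Y,Y)+\tau\,\mathrm{tr}\,S^2+\tau\,\mathrm{tr}\,T_v+\mathbb E\Delta. \tag{13}$$

Then $\mathrm{Hess}\,\varphi(v,v)\le Q_x(v,S)$ for every $S$, with equality for $S=S_v$.

Moreover, there is a constant $C_0$ such that $\mathcal D(v)=\mathrm{Hess}\,\varphi(v,v)+C_0\tau|v|^2$ satisfies, with $S=S_v$,

$$\mathcal D(v)\ge\mathbb EH_\xi(Y,Y)+\tau\|S_v\|^2+\tau|v|^2, \tag{14}$$

$$\|S_v\|\le C\sqrt k\,\|v\|,\qquad \|v\|^2\le\frac C\tau\big(\mathcal D(v)+|v|^2\big). \tag{15}$$

*Proof.* Identify the tangent spaces along $\gamma(t)=\mathrm{Exp}_xtv$ by parallel transport. By (3), the second derivative of $\Phi(\gamma(t),(I+tS)B(x))$ at $t=0$ is

$$\mathbb E\big[H_\xi(Y,Y)+df(LG(v,\zeta))+2|\zeta|^2\big]+\tau\,\mathrm{tr}\,S^2 .$$

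By (7), $\mathbb E\,df(LT_v\xi)=\tau\,\mathrm{tr}\,T_v-2\mathbb E\langle\xi,T_v\xi\rangle$. So this second derivative equals $Q_x(v,S)$.

The function $\Phi(\gamma(t),(I+tS)B(x))-\varphi(\gamma(t))$ is nonnegative and vanishes at $t=0$, which proves the inequality. For $S=S_v$ we have

$$(I+tS)\Sigma(x)(I+tS)^T=\Sigma(\gamma(t))+O(t^2).$$

Since $\Sigma(\gamma(t))$ is an interior minimizer, the same function is then $O(t^4)$, which proves equality.

By (G2) and the smallness of $|\xi|$,

$$\Delta\ge2|\zeta|^2-C\big(|\xi|^2|v|^2+|\xi||v||\zeta|+|\xi||\zeta|^2\big)\ge-C|\xi|^2|v|^2 .$$

Also $\mathbb E|\xi|^2\le C\tau$ by (6) and (8). This gives (14).

By (9) and (12), $\mathcal D(v)\le Q_x(v,0)+C_0\tau|v|^2\le Ck\tau\|v\|^2$. Together with (14), this proves the first part of (15).

For the second part, write $v=Y-\zeta-(J-I)v$ and note that $\|\zeta\|\le\|S_v\|$. Then (4), (8), (9) and (12) give

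$$(2k+2)\tau\|v\|^2\le\mathbb EH_\xi(v,v)+3|v|^2\le3\,\mathbb EH_\xi(Y,Y)+Ck\tau\|S_v\|^2+(Ck^3\tau+3)|v|^2 .$$

By (14), the right side is at most $Ck\mathcal D(v)+C|v|^2$. ∎

*Lemma 4.* For all $u,v\in T_xM$,

$$|\nabla^3\varphi(u,v,v)|\le Ck^{3/2}\|u\|\,\mathcal D(v). \tag{16}$$

*Proof.* Move $x$ along the geodesic with velocity $u$, and extend $v$ and $S=S_v$ by parallel transport. By Lemma 3, $Q_x(v,S)-\mathrm{Hess}\,\varphi(v,v)$ is nonnegative along this geodesic and vanishes at the initial point. Its derivative there is zero. So it suffices to differentiate (13).

We take $y=\mathrm{Exp}_x\xi$ as the variable of integration. Then $df$ and $\mathrm{Hess}f$ are evaluated at a fixed point and are never differentiated. The density of $y$ is

$$p_x(y)=c_k\,\omega_+^k\,(\det\Sigma)^{-1/2}\,|\det L|^{-1},\qquad \omega=1-\langle\xi,\Sigma^{-1}\xi\rangle .$$

By (G3), (12) and (15), $|\omega'|\le4\|u\|+2\|S_u\|\le C\sqrt k\|u\|$ on its support. The logarithmic derivatives of the two determinants obey the same bound. Hence

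$$|p_x'|\le Ck^{3/2}\|u\|\,\omega^{-1}p_x. \tag{17}$$

Consider first the term

$$\mathbb EH_\xi(Y,Y)=\int\mathrm{Hess}f(LY,LY)\,p_x\,dy.$$

We have $|Y|\le C(|v|+\|S\|)$. By (17), (10) and (14), differentiating $p_x$ contributes at most $Ck^{3/2}\|u\|\mathcal D(v)$. For the integrand, (G3) gives

$$U:=L^{-1}(LY)'=-SJu+J'v+L^{-1}L'Y .$$

The last two terms have length at most $C\sigma^2\|u\|(|v|+\|S\|)$. So $\|U\|\le Ck\|u\|(|v|+\|S\|)$ by (12). Now (9) and (14) give

$$\mathbb EH_\xi(U,U)\le Ck^3\|u\|^2\mathcal D(v).$$

By the Cauchy–Schwarz inequality and (14), $|2\mathbb EH_\xi(U,Y)|\le Ck^{3/2}\|u\|\mathcal D(v)$.

The term $\tau\,\mathrm{tr}\,S^2$ is constant. The derivative of $\tau\,\mathrm{tr}\,T_v$ is bounded by $C\tau|u||v|^2\le C\|u\|\mathcal D(v)$.

For the last term we use

$$|\xi|\le C\sigma|Z|,\qquad|\zeta|\le C\sigma\|S\||Z|,\qquad|\xi'|\le C\sigma\|u\|,\qquad|\zeta'|\le C\sigma\|S\|\|u\| .$$

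With (G2) and (14), these give $|\Delta|\le Ck|Z|^2\mathcal D(v)$ and $|\Delta'|\le Ck\|u\|\mathcal D(v)$. By (17) and the last identity in (6), the derivative of $\mathbb E\Delta$ is bounded by $Ck^{3/2}\|u\|\mathcal D(v)$. ∎

*Theorem 1.* Let $f:M\to\mathbb R$ be convex and 1-Lipschitz. For every small $\varepsilon>0$ there is a smooth function $\psi$ on $\Omega$, with positive definite Hessian, such that $|\psi-f|\le\varepsilon/4$ and

$$|\nabla^3\psi(u,v,v)|\le\sqrt{A\big(\mathrm{Hess}\,\psi(u,u)+|u|^2\big)}\;\mathrm{Hess}\,\psi(v,v),\qquad A=\frac{C\ln^4(1/\varepsilon)}\varepsilon. \tag{18}$$

*Proof.* Greene and Wu [1973] proved that a convex function is, on any compact set, the uniform limit of smooth functions $f_j$ with $\mathrm{Hess}f_j(u,u)\ge-\delta_j|u|^2$ and $\delta_j\to0$. For large $j$, the function $f_j+\delta_jq$ is convex and within $\tau$ of $f$ on the 2-neighborhood of $\Omega$. Its slope on the 1-neighborhood is then at most $1+2\tau$, so it satisfies Assumption 1.

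Apply Construction 1 to this function and set $\psi=\varphi+C_0\tau q$. Then $|\psi-f|\le Ck\tau$ and $\mathrm{Hess}\,\psi(v,v)\ge\mathcal D(v)\ge\tau|v|^2$. The third derivative of $C_0\tau q$ is bounded by $C\tau|u||v|^2$. So (15) and (16) give the inequality in (18) with $A=Ck^3/\tau$. Finally take $\tau=c\varepsilon/\ln(1/\varepsilon)$. ∎

Inequality (18) is a compatibility condition of the kind used by Nesterov and Nemirovskii [1994] and Hirai et al. [2023]. The passage to a barrier follows their method.

*Theorem 2.* For every ball in a Hadamard manifold $M$ there are $C,\varepsilon_0>0$ such that every nonempty compact convex subset $K$ of the ball satisfies

$$\nu_\varepsilon(K)\le\frac{C\ln^4(1/\varepsilon)}{\varepsilon}\qquad(0<\varepsilon\le\varepsilon_0). \tag{19}$$

The approximating domain can be chosen to contain $K$.

*Proof.* Let $\Omega$ be the 1-neighborhood of the ball. Apply Theorem 1 to $f=d(\cdot,K)-\varepsilon/2$, and put $N=\{x\in\Omega:\psi(x)<0\}$. This convex domain contains $K$ and lies in the $3\varepsilon/4$-neighborhood of $K$. On $N$ we have $|\psi|\le\varepsilon$. Define

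$$F=-\ln(-\psi)+A(\psi+q). \tag{20}$$

Then $F$ tends to infinity at $\partial N$, and

$$|u|_F^2=\frac{d\psi(u)^2}{\psi^2}+\Big(\frac1{|\psi|}+A\Big)\mathrm{Hess}\,\psi(u,u)+A\,\mathrm{Hess}\,q(u,u).$$

In particular, the square root in (18) is at most $|u|_F$. Differentiating once more,

$$\begin{aligned}\nabla^3F(u,v,v)={}&\Big(\frac1{|\psi|}+A\Big)\nabla^3\psi(u,v,v)+\frac{d\psi(u)\,\mathrm{Hess}\,\psi(v,v)+2\,d\psi(v)\,\mathrm{Hess}\,\psi(u,v)}{\psi^2}\\&+\frac{2\,d\psi(u)\,d\psi(v)^2}{|\psi|^3}+A\nabla^3q(u,v,v).\end{aligned}$$

The four terms are bounded by $|u|_F|v|_F^2$ times $1$, $3$, $2$ and $CA^{-1/2}\le1$, respectively. Since $\nabla^3F(u,\cdot,\cdot)$ is symmetric, it follows that $|\nabla^3F(u,v,w)|\le7|u|_F|v|_F|w|_F$. Moreover,

$$|dF(u)|\le(1+A\varepsilon+C\sqrt A)\,|u|_F\le C\sqrt A\,|u|_F .$$

Hence $16F$ is a $CA$-barrier on $N$. ∎

## 4. LOWER BOUND FOR THE BARRIER PARAMETER

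In this section $n\ge3$, and constants may also depend on the hypersurface and the convex body under consideration.

Let $\Gamma$ be a smooth hypersurface with unit normal $\eta$ and signed distance $\rho$, so that $\mathrm{grad}\,\rho=\eta$ on $\Gamma$. Its principal curvatures are the eigenvalues of $\mathrm{Hess}\,\rho$ on $T\Gamma$. Let $\mu$ be the smallest of them.

*Definition 3.* The hypersurface $\Gamma$ is *twisted* at $p$ if

1. $\mu\ge0$ near $p$;
2. the kernel of $\mathrm{Hess}\,\rho$ on $T_p\Gamma$ is spanned by one unit vector $v$;
3. there is a unit vector $w\in T_p\Gamma$ with

$$\langle R(w,v)v,\eta\rangle\ne0. \tag{21}$$

We write $\Gamma_r=\{y\in\Gamma:d(p,y)\le r\}$ and $\mu_r=\max_{\Gamma_r}\mu$.

The quantity in (21) vanishes when $v$ is tangent to a geodesic contained in a convex hypersurface, by the key lemma of Lytchak and Petrunin [2022]. Step 3 in the proof of Lemma 6 adapts their Jacobi field computation.

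Call a unit vector $\eta\in T_pM$ *admissible* if (21) holds for some orthonormal $v,w$ perpendicular to $\eta$.

*Lemma 5.* Let $\eta\in T_pM$ be admissible, let $\beta>0$, and let $m\ge4$ be even. There is a hypersurface twisted at $p$, with normal $\eta$ and principal curvatures $0,\beta,\dots,\beta$ at $p$, such that $\mu_r=O(r^m)$. If the metric is real analytic, one can have $\mu\equiv0$. In either case, the intersection of $\{\rho\le0\}$ with any sufficiently small closed ball about $p$ is convex.

*Proof.* Take normal coordinates at $p$ with $\partial_1=v$ and $\partial_n=-\eta$. We seek a graph $x_n=\chi(\bar x)$, where $\bar x=(x_1,\dots,x_{n-1})$. Consider the 2-jet

$$\bar x=0,\qquad\chi=0,\qquad D\chi=0,\qquad D^2\chi=\mathrm{diag}(0,\beta,\dots,\beta).$$

At this jet $\mu$ is a simple eigenvalue, so it is a smooth function of the jet nearby, and $\partial\mu/\partial\chi_{11}=1$. The equation $\mu=|\bar x|^m$ can therefore be written as

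$$\chi_{11}=\Theta\big(\bar x,\chi,D\chi,(\chi_{ij})_{(i,j)\ne(1,1)}\big).$$

Replace $\Theta$ by its Taylor polynomial of degree $m$ at this jet. The Cauchy–Kovalevskaya theorem solves the resulting equation with the data $\chi=\frac\beta2(x_2^2+\dots+x_{n-1}^2)$ and $\chi_1=0$ on $x_1=0$. The solution has $\mu=|\bar x|^m+O(|\bar x|^{m+1})$, as required. For an analytic metric, the same theorem applies directly to the equation $\mu=0$.

Near $p$, $\mathrm{Hess}\,\rho$ is nonnegative at points of $\Gamma$, so $\mathrm{Hess}\,\rho(u,u)\ge-C|\rho||u|^2$. Suppose that $\rho$ vanishes at the ends of a geodesic segment in the ball of radius $s$ about $p$ and is positive in between. Then $\max\rho\le Cs^2\max\rho$ on the segment, which is impossible for small $s$. This proves convexity. ∎

*Lemma 6.* Let $\Gamma$ be twisted at $p$, and let the convex body $K$ coincide with $\{\rho\le0\}$ near $p$. There are $c,r_1>0$ such that, whenever $\nu>\nu^*_\varepsilon(K)$, $0<r\le r_1$ and $\lambda\ge3$,

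$$\sqrt\lambda\Big(\mu_r+\frac\varepsilon{r^2}\Big)+\frac{\nu\ln\lambda}{r^2\sqrt\lambda}\ge c. \tag{22}$$

*Proof.* Lemma 1 gives a convex domain $N$ with $d_H(N,K)\le\varepsilon$ and a function $F$ on $N$ satisfying (B1) and (B2). Let $\delta$ be the left side of (22). We may assume $\delta\le\delta_1$, where $\delta_1$ and $r_1\le1$ are small constants. No constant below depends on $F,\nu,\varepsilon,r$ or $\lambda$. From the definition of $\delta$,

$$\lambda^{-1/2}\le\delta r^2,\qquad \mu_r\le\frac\delta{\sqrt\lambda},\qquad \varepsilon+\frac\nu\lambda\le\frac\delta{\sqrt\lambda}. \tag{23}$$

*Step 1: minimization along the normals.* Put $x(y,z)=\mathrm{Exp}_y(z\eta(y))$ for $y\in\Gamma_{r_1}$ and $|z|\le z_0$. The small constant $z_0$ is chosen so that $z=\rho$ is the signed distance to $\partial K$ at these points.

By (1) and convexity, $x(y,z)\in N$ exactly when $z<\ell(y)$, for some $\ell(y)$ with $|\ell(y)|\le\varepsilon$. The function $g_y(z)=F(x(y,z))$ has $g_y''>0$ and tends to infinity at $\ell(y)$. By (B2),

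$$g_y'(z)\le\frac{\nu}{\ell(y)-z}.$$

In particular $g_y'(-z_0)<\lambda$. Therefore

$$W(y)=\min_z\big(g_y(z)-\lambda z\big)$$

is attained at an interior point $z(y)$, which is $C^1$ in $y$ and satisfies

$$|z(y)|\le\varepsilon+\nu/\lambda\le\delta/\sqrt\lambda. \tag{24}$$

The points $x(y,-z_0)$ are at distance at least $z_0/2$ from $\partial N$, so $|dF|\le C\nu$ at these points by (B2). Hence $g_y(-z_0)\le g_p(-z_0)+C\nu$. By convexity of $g_p$, also

$$W(p)\ge g_p(-z_0)-C\nu-\lambda\varepsilon.$$

On the other hand, integrating the bound on $g_y'$ up to $\ell(y)-1/\lambda$ gives

$$W(y)\le g_y(-z_0)+C\nu\ln\lambda+\lambda\varepsilon.$$

Thus

$$W(y)-W(p)\le C(\lambda\varepsilon+\nu\ln\lambda)\le C\delta r^2\sqrt\lambda .$$

For a large constant $C_1$, the maximum of $W(y)-C_1\delta\sqrt\lambda\,d(p,y)^2$ over $\Gamma_r$ is therefore attained at a point $y_*$ with $d(p,y_*)<r$. Put $x_*=x(y_*,z(y_*))$.

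*Step 2: derivatives at $x_*$.* Define $\theta(x(y,z))=d(p,y)^2$. The function $F-\lambda\rho-C_1\delta\sqrt\lambda\,\theta$ has zero derivative along $\mathrm{grad}\,\rho$ at $x_*$. Its restriction to the graph $\Gamma'=\{x(y,z(y))\}$ has a maximum at $x_*$. So $x_*$ is a critical point, and the Hessian there is nonpositive on $T_{x_*}\Gamma'$. Consequently, at $x_*$,

$$dF=\lambda\,d\rho+O(\delta\sqrt\lambda),\qquad |e|_F^2\le\lambda\,\mathrm{Hess}\,\rho(e,e)+C\delta\sqrt\lambda \tag{25}$$

for every unit vector $e\in T_{x_*}\Gamma'$.

Extend $v$ along $\Gamma$ as a continuous unit eigenvector for $\mu$, and extend $w$ as a continuous unit tangent field. Lift $v(y_*)$ and $w(y_*)$ to $\Gamma'$ and normalize them, obtaining $e_1$ and $e_2$. Since $\mathrm{grad}\,\rho$ lies in the kernel of $\mathrm{Hess}\,\rho$, we have $\mathrm{Hess}\,\rho(e_1,e_1)\le C(\mu_r+|z(y_*)|)$. By (23), (24) and (25), there is a constant $C_2\ge1$ with

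$$|e_1|_F^2\le C_2\delta\sqrt\lambda,\qquad|e_2|_F^2\le C_2\lambda. \tag{26}$$

Put $s=\frac12(C_2\lambda)^{-1/2}$. By (B1), the points $\mathrm{Exp}_{x_*}(\pm se_i)$ lie in $N$, so $\rho\le\varepsilon$ there. Taylor's formula gives

$$s|d\rho(e_i)|\le\varepsilon+|z(y_*)|+Cs^2,$$

and hence $|d\rho(e_i)|\le C\delta$. It follows that

$$\big(x_*,\,e_1,\,e_2,\,\lambda^{-1}\mathrm{grad}F(x_*)\big)\longrightarrow(p,v,w,\eta) \tag{27}$$

uniformly as $\delta_1,r_1\to0$.

*Step 3: a geodesic midpoint.* Let $m(a,b)$ be the midpoint of the two points $\mathrm{Exp}_{x_*}(\pm ae_1+be_2)$. The vector $\mathrm{Log}_{x_*}m(a,b)-be_2$ is even in $a$, and it vanishes when $a=0$ or $b=0$. Therefore

$$\mathrm{Log}_{x_*}m(a,b)=be_2+a^2b\,E(a,b), \tag{28}$$

where $E$ is smooth in $(x_*,e_1,e_2,a,b)$.

The derivative of (28) in $b$ at $b=0$ is the value at $t=0$ of a Jacobi field along $\mathrm{Exp}_{x_*}te_1$. In a parallel frame, its values at $t=\pm a$ are $e_2-\frac{a^2}6R(e_2,e_1)e_1+O(a^3)$. By the Jacobi equation, its value at $0$ is their average plus $\frac{a^2}2R(e_2,e_1)e_1+O(a^3)$. Thus

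$$E(0,0)=\tfrac13R(e_2,e_1)e_1. \tag{29}$$

Now take

$$a=\tfrac14\big(C_2\delta\sqrt\lambda\big)^{-1/2},\qquad b=\pm\tfrac14(C_2\lambda)^{-1/2}.$$

By (23), $a\le r$ and $|b|\le\delta$. By (26), property (B1) applies to the vectors $\pm ae_1+be_2$. Using the convexity of $F$ on both sides, we obtain

$$F(x_*)+dF\big(\mathrm{Log}_{x_*}m(a,b)\big)\le F(m(a,b))\le F(x_*)+b\,dF(e_2)+1 .$$

By (28), this says that $a^2b\,dF(E(a,b))\le1$.

If $\delta_1$ and $r_1$ are small enough, then (21), (27) and (29) show that $dF(E(a,b))$ has the same sign for both choices of $b$, and has modulus at least $c\lambda$. Choosing $b$ with that sign gives

$$1\ge c\lambda a^2|b|=\frac{c}{64\,C_2^{3/2}\,\delta}.$$

So $\delta$ is bounded below by a positive constant. ∎

*Theorem 3.* Let $M$ be a Hadamard manifold of dimension at least three, and let $\Omega$ be an open ball on which the sectional curvature is not constant.

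1. For every $\alpha<1$ there is a convex body $K\subset\Omega$ with $\nu^*_\varepsilon(K)\ge\varepsilon^{-\alpha}$ for all small $\varepsilon$. Hence the suprema of $\nu_\varepsilon(K)$ and of $\nu^*_\varepsilon(K)$ over convex bodies $K\subset\Omega$ are both $\varepsilon^{-1+o(1)}$.
2. If the metric is real analytic, there is a convex body $K\subset\Omega$ such that, for all small $\varepsilon$,

$$\frac c{\varepsilon\ln(1/\varepsilon)}\le\nu^*_\varepsilon(K)\le\nu_\varepsilon(K)\le\frac{C\ln^4(1/\varepsilon)}\varepsilon. \tag{30}$$

*Proof.* An admissible vector exists over $\Omega$ by a classical argument of Cartan. Otherwise, for each unit vector $v$, every nonzero vector in $v^\perp$ is an eigenvector of $R(\cdot,v)v$. All planes containing $v$ then have the same curvature. The curvature is therefore constant at each point, and by Schur's lemma it is constant on $\Omega$, a contradiction.

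Let $K\subset\Omega$ be the convex body given by Lemma 5. If $\mu_r=O(r^m)$, take $r=\varepsilon^{1/(m+2)}$ and $\sqrt\lambda=c'r^{-m}$ in (22). For small $c'$ the first term is at most $c/2$, so

$$\nu^*_\varepsilon(K)\ge\frac{c''\,\varepsilon^{-(m-2)/(m+2)}}{\ln(1/\varepsilon)} .$$

Taking $m$ large proves the lower bound in part 1. If $\mu\equiv0$, take $r=r_1$ and $\sqrt\lambda=c'/\varepsilon$ to get the lower bound in (30). The upper bounds are Theorem 2. ∎

*Corollary 1.* Let $M$ be a real analytic Hadamard manifold of dimension at least three and nonconstant curvature. The convex bodies with

$$\limsup_{\varepsilon\to0}\frac{\ln\nu^*_\varepsilon(K)}{\ln(1/\varepsilon)}=1$$

contain a dense $G_\delta$ subset of the space of convex bodies with the Hausdorff metric.

*Proof.* The average of $\langle R(w,v)v,\eta\rangle^2$ over orthonormal $v,w\perp\eta$ is an analytic function on the connected unit tangent bundle, and it is not identically zero. So admissible vectors are dense.

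We show that bodies satisfying (30) are dense. Let $K$ be a convex body and $t>0$. Take a ball whose boundary touches $K$ and which contains $K$, enlarge its radius by $t$, and perturb it slightly. This gives a closed ball $O\supset K$ and a point $p\in\partial O$ with $0<d(p,K)<2t$ at which the outer normal is admissible.

Apply Lemma 5 with $\mu\equiv0$ and with $\beta$ smaller than the principal curvatures of $\partial O$ at $p$. Let $V$ be a small closed ball about $p$, disjoint from $K$. Then $\rho<0$ on $(O\cap V)\setminus\{p\}$. Hence $\rho<0$ on $O'\cap\partial V$ for a slightly larger concentric closed ball $O'$. Put

$$K'=\big(O'\cap\{d(\cdot,K)\le2t\}\big)\setminus\big(V\cap\{\rho>0\}\big).$$

If a geodesic segment between points of $K'$ meets $V$, it does so in a subsegment with ends in the convex set $V\cap\{\rho\le0\}$. So $K'$ is a convex body. It contains $K$, lies within $2t$ of $K$, and equals $\{\rho\le0\}$ near $p$. By Lemma 6 and Theorem 2, it satisfies (30).

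Let $\mathcal G_j$ be the interior of the set of bodies with $\nu^*_\varepsilon>\varepsilon^{-1+1/j}$ for some $\varepsilon<1/j$. If $d_H(K'',K')\le\varepsilon$, then $\nu^*_\varepsilon(K'')\ge\nu^*_{2\varepsilon}(K')$. So every body satisfying (30) lies in $\mathcal G_j$, and $\mathcal G_j$ is dense. Baire's theorem and Theorem 2 complete the proof. ∎

## 5. ILLUSTRATIVE EXAMPLE

Consider the problem of minimizing a convex 1-Lipschitz function $f$ over a compact convex subset $X$ of the hyperboloid model $I_n$. Its truncated epigraph is a compact convex subset of the Hadamard manifold $I_n\times\mathbb R$, so Theorem 2 applies to it.

The height coordinate is affine along geodesics. By Theorem 1.3 of Hirai et al. [2023], path following with a $\nu$-barrier minimizes it to accuracy $\varepsilon$ in $O(\sqrt\nu\ln(\nu/\varepsilon))$ Newton steps, starting from a point where the Newton decrement of the barrier is at most $1/8$. From such a start, $O(\varepsilon^{-1/2}\ln^3(1/\varepsilon))$ steps therefore give a point $x$ with $d(x,X)\le\varepsilon$ and $f(x)\le\min_Xf+3\varepsilon$.

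For the squared distance, from which the Karcher mean cost is built, no approximation is needed. Its truncated epigraph has an exact barrier, see Hirai et al. [2023]. We now give a smooth convex function on a disc in $I_2$ whose truncated epigraph satisfies (30).

Parametrize $I_2$ by

$$(s,t)\mapsto\Big(\frac st,\ \frac{s^2+t^2-1}{2t},\ \frac{s^2+t^2+1}{2t}\Big),\qquad t>0,$$

so that the metric is $(ds^2+dt^2)/t^2$. For $f(s,t)=e^s\chi(t)$,

$$\mathrm{Hess}f=e^s\begin{pmatrix}\chi-\chi'/t&\chi'+\chi/t\\ \chi'+\chi/t&\chi''+\chi'/t\end{pmatrix}.$$

Let $\chi$ be the solution near $t=1$ of

$$\chi''=-\frac{\chi'}t+\frac{(\chi'+\chi/t)^2}{\chi-\chi'/t},\qquad\chi(1)=1,\quad\chi'(1)=0. \tag{31}$$

Then $\mathrm{Hess}f$ is positive semidefinite of rank one on a small closed geodesic disc $X$ about $(0,1)$. Hence

$$K=\{(x,z)\in X\times\mathbb R: f(x)\le z\le2\} \tag{32}$$

is a convex body. The second fundamental form of the graph of $f$ is a positive multiple of $\mathrm{Hess}f$, so $\mu\equiv0$.

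At $(0,1)$ we have $df=ds$, and the kernel of the Hessian is spanned by $v=(1,-1)$. For $w=(1,1)$ we get $R(w,v)v=-2w$, so $df(R(w,v)v)=-2$. Up to a positive factor, this is the quantity (21) for the lifts of $v$ and $w$ to the graph. The graph is therefore twisted, and Lemma 6 and Theorem 2 show that $K$ satisfies (30).

Finally, the map

$$(s,t,z)\mapsto\frac{e^z}t\begin{pmatrix}1&s\\ s&s^2+t^2\end{pmatrix}$$

is a diffeomorphism onto the real $2\times2$ positive definite matrices. It pulls the affine-invariant metric $\mathrm{tr}(P^{-1}UP^{-1}U)$ back to twice the product metric. So (32) also defines a geodesically convex set of positive definite matrices that satisfies (30).

## 6. CONCLUSIONS

Every compact convex set in a Hadamard manifold can be approximated within $\varepsilon$ by a domain with a self-concordant barrier of parameter $1/\varepsilon$, up to logarithmic factors and a constant depending on the manifold and an enclosing ball. In dimension at least three and nonconstant curvature, this exponent is optimal, even with bounded auxiliary variables and with self-concordance only along geodesics. Thus the worst-case parameter in these spaces is polynomial in the inverse accuracy, whereas in Euclidean space it is bounded by the dimension.

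As with the Euclidean universal barrier, the construction comes with no bound on the cost of evaluating the barrier. The lower bound concerns the barrier parameter, not the complexity of all algorithms. Linearly convergent ellipsoid methods are available on locally symmetric manifolds, see arXiv:2612.25727. The exact power of the logarithm and the dependence of the constants on the dimension remain open.
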